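# Exact Asymptotics of Generalized Ridge Logistic Regression Using a Change of Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dimension is proportional to the sample size, the generalized ridge estimator for logistic regression has bias and variance factors that converge to the unique solution of three scalar equations. Li & Liu (2026) proved this with the convex Gaussian min–max theorem and used it to estimate the signal strength. We give a short proof of the full theorem by a direct calculation. After a negligible random perturbation, the estimator has an explicit density. The Cauchy–Binet formula bounds the determinant in this density by the Jacobian of a coordinatewise substitution, and the substitution leaves a standard Gaussian density up to a polynomial factor. The three equations then follow from Markov's inequality for averages of independent variables.

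## 1. Introduction

Logistic regression behaves differently from its classical description when the dimension $p$ is a fixed fraction of the sample size $n$. Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $X_i\sim N(0,\Sigma)$ for a positive definite $\Sigma$, with $Y_i\in\{0,1\}$, and with

$$\mathbb P(Y_i=1\mid X_i)=\rho'(X_i^\top\beta_*),\qquad \rho(t)=\log(1+e^t).$$

Sur & Candès (2019) showed that the bias and variance of the maximum likelihood estimator are then governed by $\delta=n/p$ and the signal strength $\kappa=\|\Sigma^{1/2}\beta_*\|$. That estimator does not exist for separable data, so Li & Liu (2026) study

$$\widehat\beta_\lambda=\arg\min_\beta\ \frac1n\sum_{i=1}^n\big[\rho(X_i^\top\beta)-Y_iX_i^\top\beta\big]+\frac{\lambda}{2n}\sum_{i=1}^n(X_i^\top\beta)^2. \tag{1}$$

Their main result, Theorem 3.1, bounds $\widehat\beta_\lambda$ and identifies the limits of its bias and variance factors. Their data-splitting estimators of $\kappa$ rest on it.

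Their proof uses the convex Gaussian min–max theorem (CGMT). It compactifies a saddle-point problem, reduces an auxiliary problem to four scalars, and proves that the saddle points converge. It then differentiates the limiting objective and shows that it is strictly convex–concave. The proof given here needs none of these steps.

### 1.1. Contributions

**First**, we prove a finite-sample inequality (Lemma B.2) that compares the corrected fitted values with a vector of independent Gaussians. Its proof consists of two changes of variables and the Cauchy–Binet formula.

**Second**, we deduce the theorem with its original hypotheses, constants and equations. Existence of a solution is a by-product of the convergence argument, and uniqueness takes one monotonicity inequality. Beyond textbook calculus and probability, we quote only the standard bound on the extreme singular values of a Gaussian matrix, which the original proof also uses.

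**Third**, we show briefly that consistency of the data-splitting estimators follows. This is separate from the proof of the main theorem.

### 1.2. Related work

**Asymptotics in moderate dimensions.** Results of this kind have been obtained from the CGMT (Thrampoulidis et al., 2018; Salehi et al., 2019) and from approximate message passing (Donoho & Montanari, 2016; Sur & Candès, 2019). Both routes start from a substantial general theorem and then analyze an auxiliary problem or iteration. Leave-one-out analysis (El Karoui, 2018) and Stein's formula (Bellec, 2022) require estimates on the response of the minimizer to the data. Recent interpolation proofs (Bosch, 2026; Zhang et al., 2026) control such responses along a path of problems. These works cover models that ours does not, but our proof of Theorem 3.1 requires no auxiliary problem and no response estimate.

**Density formulas.** The closest work is the Kac–Rice analysis of Maillard et al. (2020), Asgari et al. (2025) and Montanari & Saeed (2026). The idea of locating an empirical risk minimizer through a first-moment formula comes from this literature. The rate function of Montanari & Saeed (2026, Eq. (17)) contains the term $\mathbb E\log(1+s\ell'')$ and vanishes at a proximal image of a Gaussian law. Lemma B.2 is a finite-sample counterpart of that fact. The last two papers rely on a Kac–Rice formula on a manifold, the limiting spectrum of the Hessian, and a variational problem over probability measures. Our contribution is to replace all three by an elementary inequality. The density formula for a linearly perturbed minimizer is borrowed from differential privacy (Chaudhuri et al., 2011; Kifer et al., 2012).

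**Existence and uniqueness.** Bellec & Koriyama (2023) and Koriyama & Bellec (2025) study such systems through a convex program in a Hilbert space. Our equations (13) are a rescaling of system (2) in the latter paper. Our uniqueness argument uses their Hilbert-space viewpoint, without introducing the program.

## 2. Overview of theory and proof method

The penalty in (1) can be absorbed into the loss. With

$$\ell_y(t)=\rho(t)-yt+\tfrac\lambda2t^2,$$

the estimator minimizes $\sum_i\ell_{Y_i}(X_i^\top\beta)$. After whitening, its fitted values are $aq+\sigma h$. Here $q$ is the design applied to the signal direction, and $h$ is the design applied to the direction of the estimator's orthogonal part. The second direction depends on the data, so $h$ is not a standard Gaussian vector.

Let $\psi_i$ and $d_i$ be the first and second derivatives of the loss at the $i$-th fitted value. We correct $h$ to $z=h+s\psi$, where $s\approx\sqrt p/\|\psi\|$. The density of the perturbed estimator contains the Hessian determinant. For an $n\times m$ standard Gaussian matrix $\mathbf G$, a fixed $\mathbf D=\operatorname{diag}(d_i)$ and any $\gamma>0$,

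$$\mathbb E\det(\mathbf G^\top\mathbf D\mathbf G)=m!\sum_{|J|=m}\prod_{i\in J}d_i\le m!\,\gamma^{-m}\prod_{i=1}^n(1+\gamma d_i).$$

For $\gamma=\sigma s$, the last product is the Jacobian of $h\mapsto z$. Our choice of $s$ cancels the remaining exponential factors. We may therefore treat $z$ as standard Gaussian and independent of $(q,Y)$, at the cost of multiplying probabilities by $O(n^{7/2})$.

Section 3 states the theorem and Section 4 its consequence for data splitting. Appendices A and B prove the two parts of the theorem, and Appendix C proves the consequence.

## 3. The generalized ridge estimator

Let $\mathbf P^\perp$ project onto the orthogonal complement of $\Sigma^{1/2}\beta_*$. The bias and variance factors are

$$\alpha(p)=\frac{\beta_*^\top\Sigma\widehat\beta_\lambda}{\|\Sigma^{1/2}\beta_*\|^2},\qquad \sigma(p)=\|\mathbf P^\perp\Sigma^{1/2}\widehat\beta_\lambda\|. \tag{2}$$

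For independent $Z_1,Z_2\sim N(0,1)$, put

$$Q=\kappa\alpha Z_1+\sigma Z_2,\qquad \tilde Q=(1-\lambda\tilde r)Q,\qquad U_0=\operatorname{Prox}_{\tilde r\rho}(\tilde Q).$$

Thus $U_0$ is the root of $U_0+\tilde r\rho'(U_0)=\tilde Q$.

**Theorem 3.1** (Li & Liu, 2026). *Fix $\lambda>0$ and $n/p=\delta>1$.*

1. *If $\lambda_{\min}(\Sigma)>c>0$, then with probability at least $1-2\exp\big(-\frac18(1-\sqrt{1/\delta})^2n\big)$,*

$$\|\widehat\beta_\lambda\|^2\le\frac{8\log2}{c\lambda(1-\sqrt{1/\delta})^2}.$$

2. *Fix $\|\Sigma^{1/2}\beta_*\|=\kappa>0$. The system*

$$\left\{\begin{aligned}
\frac{\sigma^2}{2\delta}&=\frac{\tilde r^2\lambda^2(\kappa^2\alpha^2+\sigma^2)}2+\mathbb E\big[\rho'(-\kappa Z_1)(\tilde Q-U_0)^2\big]+2\lambda\tilde r\,\mathbb E\big[\rho'(-\kappa Z_1)(\tilde Q-U_0)Q\big],\\
-\frac{\alpha}{2\delta}&=\mathbb E\big[\rho''(-\kappa Z_1)U_0\big],\\
1-\frac1\delta&=2(1-\lambda\tilde r)\,\mathbb E\left[\frac{\rho'(-\kappa Z_1)}{1+\tilde r\rho''(U_0)}\right]
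\end{aligned}\right. \tag{3}$$

*has exactly one solution $(\alpha_*,\sigma_*,\tilde r_*)$ in $\mathbb R\times[0,\infty)\times(0,\infty)$. As $p\to\infty$,*

$$\alpha(p)\xrightarrow{\mathbb P}\alpha_*,\qquad\sigma(p)\xrightarrow{\mathbb P}\sigma_*.$$

*Remark 3.2.* The sign conditions are implicit in the original statement. The definition of $\alpha(p)$ divides by $\kappa^2$, the system is invariant under $\sigma\mapsto-\sigma$, and $\tilde r$ is a proximal step size. The proof also gives $\sigma_*>0$ and $\tilde r_*<1/\lambda$.

## 4. Data splitting to estimate the signal strength

Split the sample into halves $D_1,D_2$, with fits $\widehat\beta^{(1)},\widehat\beta^{(2)}$ given by (1). A subscript $-i$ means that observation $i$ is omitted. Let $S_1$ be the empirical variance of $\{X_i^\top\widehat\beta^{(1)}\}_{i\in D_2}$, define $S_2$ symmetrically, and put

$$S_3=\frac1n\sum_{i\in D_1}(X_i^\top\widehat\beta^{(1)}_{-i})(X_i^\top\widehat\beta^{(2)})+\frac1n\sum_{i\in D_2}(X_i^\top\widehat\beta^{(1)})(X_i^\top\widehat\beta^{(2)}_{-i}).$$

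Let $F_1(\kappa)=\sigma_*^2$ and $F_2(\kappa)=\kappa^2\alpha_*^2$, both computed at the ratio $\delta/2$. Li & Liu (2026) estimate them by $\widehat F_1=(S_1+S_2)/2-S_3$ and $\widehat F_2=S_3$.

**Corollary 4.1.** *Let $\lambda>0$, $\delta>2$ and $\|\Sigma^{1/2}\beta_*\|\to\kappa>0$. Then $\widehat F_j\xrightarrow{\mathbb P}F_j(\kappa)$ for $j=1,2$. Suppose also that $F_j$ is continuous and strictly monotone on an interval with $\kappa$ in its interior. Then $F_j(\widehat\kappa)=\widehat F_j$ has a unique root in that interval with probability tending to one, and $\widehat\kappa\xrightarrow{\mathbb P}\kappa$.*

*Remark 4.2.* These are the conclusions of Theorems 5.2 and 5.5 of Li & Liu (2026). Neither bounds on the spectrum of $\Sigma$ nor leave-one-out stability need to be assumed.

## 5. Discussion

The proof uses two derivatives of the loss and obtains the limiting equations directly from the first-order condition. It relies on the Gaussian design for the density calculation and on $\lambda>0$ for strong convexity. It does not address the unpenalized estimator, or the universality question raised by Li & Liu (2026).

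## References

Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

Bellec, P. C. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990, 2022.

Bellec, P. C. and Koriyama, T. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.

Bosch, D. A frozen Gaussian comparison for high-dimensional training dynamics. arXiv:2612.20275, 2026.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12, 2011.

Devroye, L. and Wagner, T. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25, 1979.

Donoho, D. and Montanari, A. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, 166, 2016.

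El Karoui, N. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 170, 2018.

Kifer, D., Smith, A., and Thakurta, A. Private convex empirical risk minimization and high-dimensional regression. In *Conference on Learning Theory*, 2012.

Koriyama, T. and Bellec, P. C. Phase transitions for the existence of unregularized M-estimators in single index models. In *International Conference on Machine Learning*, 2025. arXiv:2501.03163.

Li, W. and Liu, J. S. Signal strength estimation in logistic regression using data splitting. In *International Conference on Machine Learning*, PMLR 306, 2026.

Maillard, A., Ben Arous, G., and Biroli, G. Landscape complexity for the empirical risk of generalized linear models. In *Mathematical and Scientific Machine Learning*, 2020. arXiv:1912.02143.

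Montanari, A. and Saeed, B. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

Salehi, F., Abbasi, E., and Hassibi, B. The impact of regularization on high-dimensional logistic regression. In *Advances in Neural Information Processing Systems*, 2019.

Sur, P. and Candès, E. J. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116, 2019.

Thrampoulidis, C., Abbasi, E., and Hassibi, B. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, 64, 2018.

Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.

Zhang, T., Louart, C., Tiomoko, M., and Liao, Z. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

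Zhao, Q., Sur, P., and Candès, E. J. The asymptotic distribution of the MLE in high-dimensional logistic models: Arbitrary covariance. *Bernoulli*, 28, 2022.

## A. Proof of Theorem 3.1 part 1: boundedness

This part follows Li & Liu (2026), and the whitening is that of Zhao et al. (2022). Choose an orthogonal $\mathbf O$ with $\mathbf O\Sigma^{1/2}\beta_*=\kappa e_1$. Let $\mathbf H$ be the $n\times p$ standard Gaussian matrix with rows $x_i=\mathbf O\Sigma^{-1/2}X_i$. Then $\widehat b=\mathbf O\Sigma^{1/2}\widehat\beta_\lambda$ minimizes $L(b)=\sum_i\ell_{Y_i}(x_i^\top b)$. For $y\in\{0,1\}$,

$$\ell_y(t)\ge\tfrac\lambda2t^2,\qquad|\ell_y'(t)|\le1+\lambda|t|,\qquad\lambda\le\ell_y''(t)\le\lambda+\tfrac14. \tag{4}$$

For every $t\ge0$, with probability at least $1-2e^{-t^2/2}$, all singular values of $\mathbf H$ lie in $[\sqrt n-\sqrt p-t,\ \sqrt n+\sqrt p+t]$ (Vershynin, 2010, Corollary 5.35). Take $t=\tau\sqrt n$ with $\tau=(1-\sqrt{1/\delta})/2$. With the probability stated in the theorem,

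$$\tau^2n\,\mathbf I\preceq\mathbf H^\top\mathbf H\preceq4n\,\mathbf I. \tag{5}$$

On this event, $\frac\lambda2\tau^2n\|\widehat b\|^2\le L(\widehat b)\le L(0)=n\log2$. Since $c\|\widehat\beta_\lambda\|^2\le\|\widehat b\|^2$, part 1 follows. $\square$

## B. Proof of Theorem 3.1 part 2: exact asymptotics

Assume $p\ge3$ and put $m=p-2$. Let $\varphi_j$ be the standard Gaussian density on $\mathbb R^j$. Constants $C$ do not depend on $n$. Write $\mathbf H=[q,\mathbf H']$, so that $\mathbb P(Y_i=1\mid q_i)=\rho'(\kappa q_i)$ and $\mathbf H'$ is independent of $(q,Y)$. By (2), $\alpha(p)=\widehat b_1/\kappa$ and $\sigma(p)=\|\widehat b_{2:p}\|$.

### B.1. Reformulation and perturbation

Almost surely $\mathbf H$ has rank $p$. Then $L$ is smooth and strongly convex, so $\nabla L$ is a diffeomorphism of $\mathbb R^p$. Draw $\xi\sim N(0,\mathbf I_p)$ independently of the data and define $\tilde b$ by

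$$\nabla L(\tilde b)=\xi.$$

On the event (5), strong convexity gives $\|\tilde b-\widehat b\|\le\|\xi\|/(\lambda\tau^2n)$. Hence $\|\tilde b-\widehat b\|\xrightarrow{\mathbb P}0$, and it suffices to study $\tilde b$.

Write $\tilde b=(a,\sigma\omega)$, with $\sigma>0$ and $\omega$ in the unit sphere $\mathbb S^m\subset\mathbb R^{p-1}$. Define

$$h=\mathbf H'\omega,\qquad\psi_i=\ell'_{Y_i}(aq_i+\sigma h_i),\qquad d_i=\ell''_{Y_i}(aq_i+\sigma h_i),\qquad\mathbf D=\operatorname{diag}(d_i).$$

Then $\nabla L(\tilde b)=\mathbf H^\top\psi$ and $\nabla^2L(\tilde b)=\mathbf H^\top\mathbf D\mathbf H$. Finally, put

$$k=\lfloor1+\|\psi\|^2\rfloor,\qquad s=\sqrt{m/k},\qquad z=h+s\psi,\qquad\theta=(a,\sigma,s).$$

The rounding lets us fix $s$ by a union bound. Since $k-1\le\|\psi\|^2\le k$,

$$m-s^2\le s^2\|\psi\|^2\le m. \tag{6}$$

**Lemma B.1.** *There is a constant $R$ such that, with $K=[-R,R]\times[0,R]^2$, the event*

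$$\mathcal G=\big\{\theta\in K,\ \max(\|q\|,\|h\|,\|\psi\|)\le R\sqrt n\big\}$$

*has probability tending to one.*

*Proof.* The bounds on $a,\sigma,q,h,\psi$ follow from (4), (5) and the bound on $\|\widehat b\|$ in Appendix A. To bound $s$, we show that $\|\psi\|^2/n$ stays away from zero.

The zero of $\ell'_y$ is $(2y-1)t_0$ for a constant $t_0>0$. Put $w_i=(2Y_i-1)t_0$. By (4), $\|\psi\|\ge\lambda\|\mathbf H\tilde b-w\|\ge\lambda\operatorname{dist}(w,\operatorname{col}\mathbf H)$. Also,

$$\operatorname{dist}(w,\mathbb Rq)^2\ge t_0^2\big(n-\|q\|_1^2/\|q\|^2\big)=nt_0^2\big(1-2/\pi+o_{\mathbb P}(1)\big).$$

Given $(q,Y)$, the space $(\operatorname{col}\mathbf H)^\perp$ is a uniformly random $(n-p)$-dimensional subspace of $q^\perp$. So the ratio $\operatorname{dist}(w,\operatorname{col}\mathbf H)^2/\operatorname{dist}(w,\mathbb Rq)^2$ has law $\mathrm{Beta}(\frac{n-p}2,\frac{p-1}2)$, and it tends in probability to $1-1/\delta>0$. $\square$

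### B.2. Bounding the density

**Lemma B.2** (Gaussian domination). *Let $g\sim N(0,\mathbf I_n)$ be independent of $(q,Y)$. For every Borel set $B$,*

$$\mathbb P\big(\mathcal G,\ (\theta,q,Y,z)\in B\big)\le Cn^{7/2}\sup_{\vartheta\in K}\mathbb P\big((\vartheta,q,Y,g)\in B\big),$$

*where the supremum is over deterministic $\vartheta$ and $C$ does not depend on $B$.*

*Proof.* On $\mathcal G$, the integer $k$ takes at most $1+R^2n$ values. Fix one of them, which also fixes $s\le R$. Let $E$ be the part of the event on the left where $k$ has this value. It is determined by $(a,\sigma,q,Y,h)$. We bound $\mathbb P(E)$ by $Cn^{5/2}$ times the supremum.

**Step 1: change variables from $\xi$ to $\tilde b$.** Given the data, $\tilde b$ has density $\varphi_p(\nabla L(b))\det\nabla^2L(b)$. Integrate over $b=(a,\sigma\omega)$, for which $db=\sigma^m\,da\,d\sigma\,d\omega$, and exchange the integral with the expectation over the data. By rotation invariance of $\mathbf H'$, this expectation does not depend on $\omega$. Taking $\omega=e_1$ gives

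$$\mathbb P(E)=|\mathbb S^m|\int_{-R}^R\int_0^R\sigma^m\,\mathbb E\big[\mathbf 1_E\,\varphi_p(\mathbf H^\top\psi)\det(\mathbf H^\top\mathbf D\mathbf H)\big]\,d\sigma\,da. \tag{7}$$

Inside the integral, $a$ and $\sigma$ are deterministic and $\mathbf H=[q,h,\mathbf G]$. The vector $h$ and the $n\times m$ matrix $\mathbf G$ are now standard Gaussian, independent of each other and of $(q,Y)$. The quantities $\psi,\mathbf D,z,\mathbf 1_E$ are the same functions of $(a,\sigma,q,Y,h)$ as before. In particular, they do not involve $\mathbf G$.

Adding a vector to a Gram determinant multiplies it by at most the squared length of that vector. So on $E$,

$$\det(\mathbf H^\top\mathbf D\mathbf H)\le(q^\top\mathbf Dq)(h^\top\mathbf Dh)\det(\mathbf G^\top\mathbf D\mathbf G)\le Cn^2\det(\mathbf G^\top\mathbf D\mathbf G). \tag{8}$$

We also have $\varphi_p(\mathbf H^\top\psi)\le e^{-(h^\top\psi)^2/2}\varphi_m(\mathbf G^\top\psi)$.

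**Step 2: integrate out $\mathbf G$.** Weighting the law of $\mathbf G$ by $\varphi_m(\mathbf G^\top\psi)$ gives a measure of total mass

$$\big(2\pi(1+\|\psi\|^2)\big)^{-m/2}\le(2\pi k)^{-m/2}.$$

Under the normalized measure, the columns are i.i.d. $N(0,\mathbf S)$ with $\mathbf S=(\mathbf I+\psi\psi^\top)^{-1}\preceq\mathbf I$. For a set $J$ of $m$ rows, the square submatrix $\mathbf G_J$ then has the law of $\mathbf S_{JJ}^{1/2}\mathbf W$, with $\mathbf W$ standard Gaussian. Expanding over permutations gives $\mathbb E(\det\mathbf W)^2=m!$. So $(\det\mathbf G_J)^2$ has mean $m!\det\mathbf S_{JJ}\le m!$.

The Cauchy–Binet formula says that $\det(\mathbf G^\top\mathbf D\mathbf G)=\sum_{|J|=m}(\det\mathbf G_J)^2\prod_{i\in J}d_i$. Using $ks^2=m$ and $d_i\ge0$, we obtain

$$\sigma^m\,\mathbb E_{\mathbf G}\big[\varphi_m(\mathbf G^\top\psi)\det(\mathbf G^\top\mathbf D\mathbf G)\big]\le\frac{m!}{(2\pi m)^{m/2}}\sum_{|J|=m}\prod_{i\in J}(\sigma sd_i)\le\frac{m!}{(2\pi m)^{m/2}}\prod_{i=1}^n(1+\sigma sd_i). \tag{9}$$

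Since $|\mathbb S^m|=2\pi^{(m+1)/2}/\Gamma(\frac{m+1}2)$, the duplication formula and Stirling's formula give

$$\frac{|\mathbb S^m|\,m!}{(2\pi m)^{m/2}}=2\Big(\frac2m\Big)^{m/2}\Gamma\Big(\frac m2+1\Big)\le C\sqrt m\,e^{-m/2}.$$

Substituting these bounds into (7),

$$\mathbb P(E)\le Cn^{5/2}\int_{-R}^R\int_0^R\mathbb E_{q,Y}\left[\int\mathbf 1_E\,e^{-m/2-(h^\top\psi)^2/2}\varphi_n(h)\prod_{i=1}^n(1+\sigma sd_i)\,dh\right]d\sigma\,da. \tag{10}$$

**Step 3: change variables from $h$ to $z$.** On $E$, by (6),

$$\|z\|^2=\|h\|^2+2s\,h^\top\psi+s^2\|\psi\|^2\le\|h\|^2+(h^\top\psi)^2+R^2+m.$$

Therefore $e^{-m/2-(h^\top\psi)^2/2}\varphi_n(h)\le e^{R^2/2}\varphi_n(z)$. With $s$ fixed, each map

$$h_i\mapsto z_i=h_i+s\ell'_{Y_i}(aq_i+\sigma h_i)$$

is an increasing bijection of $\mathbb R$ with derivative $1+\sigma sd_i$. So the innermost integral in (10) is at most

$$e^{R^2/2}\int\mathbf 1\{((a,\sigma,s),q,Y,z)\in B\}\,\varphi_n(z)\,dz.$$

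Its expectation over $(q,Y)$ is at most $e^{R^2/2}$ times the supremum in the lemma. Integrating over $(a,\sigma)$ and summing over $k$ completes the proof. $\square$

### B.3. Finding the limiting equations

Let $\vartheta=(a,\sigma,s)$ range over $\Theta=\mathbb R\times[0,\infty)^2$. For $r,t\in\mathbb R$ and $y\in\{0,1\}$, define $v=v_\vartheta(r,y,t)$ by

$$v-s\ell_y'\big(ar+\sigma(t-v)\big)=0.$$

The left side has derivative at least $1$ in $v$. So the root is unique, is continuous in $(\vartheta,r,t)$, and satisfies $|v|\le s|\ell'_y(ar+\sigma t)|$. Put

$$f_\vartheta(r,y,t)=\big(rv,\ (t-v)v,\ v^2-1/\delta\big),\qquad\Psi(\vartheta)=\mathbb Ef_\vartheta(Z_1,Y_0,Z_2),$$

where $Y_0\in\{0,1\}$ and $\mathbb P(Y_0=1\mid Z_1,Z_2)=\rho'(\kappa Z_1)$. By (4), $\|f_\vartheta(r,y,t)\|\le C(1+r^2+t^2)$ for $\vartheta\in K$. Thus $\Psi$ is continuous on $K$, and $f_\vartheta$ has uniformly bounded eighth moments there.

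An average of $n$ centered i.i.d. variables with bounded eighth moments has eighth moment $O(n^{-4})$, as one sees by expanding the power. By Markov's inequality, for every $\varepsilon>0$,

$$\sup_{\vartheta\in K}\mathbb P\Big(\Big\|\frac1n\sum_if_\vartheta(q_i,Y_i,g_i)-\Psi(\vartheta)\Big\|>\varepsilon\Big)\le\frac{C}{\varepsilon^8n^4}.$$

Since $n^{7/2}n^{-4}\to0$, Lemmas B.1 and B.2 give, for the random $\theta$ and $z$ of Section B.1,

$$\frac1n\sum_if_\theta(q_i,Y_i,z_i)-\Psi(\theta)\xrightarrow{\mathbb P}0. \tag{11}$$

By construction, $v_\theta(q_i,Y_i,z_i)=s\psi_i$. The average in (11) therefore equals

$$\frac1n\big(s\,q^\top\psi,\ \ s\,h^\top\psi,\ \ s^2\|\psi\|^2-p\big).$$

The identity $\mathbf H^\top\psi=\xi$ bounds both $|q^\top\psi|$ and $|h^\top\psi|$ by $\|\xi\|=O_{\mathbb P}(\sqrt n)$. By (6), the third coordinate is $O(1/n)$ on $\mathcal G$. Hence

$$\Psi(\theta)\xrightarrow{\mathbb P}0. \tag{12}$$

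In particular $\min_K\|\Psi\|=0$, so $\Psi$ has a zero in $K$.

### B.4. Uniqueness of the solution

For a deterministic $\vartheta\in\Theta$, put $V=v_\vartheta(Z_1,Y_0,Z_2)$ and $U=aZ_1+\sigma(Z_2-V)$, so that $V=s\ell'_{Y_0}(U)$. The equation $\Psi(\vartheta)=0$ reads

$$\mathbb EZ_1V=0,\qquad\mathbb EZ_2V=\mathbb EV^2=1/\delta. \tag{13}$$

This forces $s>0$. It also forces $\sigma>0$, since otherwise $V$ is independent of $Z_2$.

Let $\vartheta$ and $\bar\vartheta$ be zeros of $\Psi$, with bars marking the variables of the second. By (13),

$$\mathbb EU\bar V=\sigma\big(1/\delta-\mathbb EV\bar V\big)=\tfrac\sigma2\,\mathbb E(V-\bar V)^2\ge0.$$

The same identity gives $\mathbb E\bar UV\ge0$ and $\mathbb EUV=\mathbb E\bar U\bar V=0$. Since $\ell_y''\ge\lambda$,

$$\lambda\,\mathbb E(U-\bar U)^2\le\mathbb E\Big[(U-\bar U)\Big(\frac Vs-\frac{\bar V}{\bar s}\Big)\Big]=-\frac{\mathbb EU\bar V}{\bar s}-\frac{\mathbb E\bar UV}s\le0.$$

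So $U=\bar U$ almost surely. But $U$ determines $\vartheta$, because (13) gives

$$a=\mathbb EZ_1U,\qquad\sigma(1-1/\delta)=\mathbb EZ_2U,\qquad s^{-2}=\delta\,\mathbb E\ell'_{Y_0}(U)^2.$$

Thus $\Psi$ has exactly one zero $(a_*,\sigma_*,s_*)$ in $\Theta$. On the compact set $K$, the function $\|\Psi\|$ is bounded away from zero outside any neighborhood of this point. So (12) implies $\theta\xrightarrow{\mathbb P}(a_*,\sigma_*,s_*)$, and therefore

$$\alpha(p)\xrightarrow{\mathbb P}a_*/\kappa,\qquad\sigma(p)\xrightarrow{\mathbb P}\sigma_*. \tag{14}$$

### B.5. Connecting the two systems of equations

It remains to check that (13) is (3) in different coordinates. Since $\rho'(t)+\rho'(-t)=1$, symmetry gives $\mathbb E[\rho'(-\kappa Z_1)Q^2]=(\kappa^2\alpha^2+\sigma^2)/2$. As $Q-U_0=\lambda\tilde rQ+(\tilde Q-U_0)$, the first equation of (3) is

$$\sigma^2/\delta=2\,\mathbb E\big[\rho'(-\kappa Z_1)(Q-U_0)^2\big]. \tag{15}$$

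Every solution of (3) has $\lambda\tilde r<1$, by the third equation. It also has $\sigma>0$. Otherwise (15) gives $U_0=Q$, hence $\ell_0'(Q)=0$ and $Q=-t_0$ almost surely, contradicting $\mathbb EQ=0$.

We may therefore compare the systems on the sets $\{\sigma>0,\ s>0\}$ and $\{\sigma>0,\ 0<\tilde r<1/\lambda\}$. These correspond bijectively under

$$\alpha=a/\kappa,\qquad\tilde r=\frac{\sigma s}{1+\lambda\sigma s}.$$

Since $U=Q-\sigma V$, the equations (13) are equivalent to

$$\mathbb E(Q-U)^2=\sigma^2/\delta,\qquad\mathbb EZ_1U=\kappa\alpha,\qquad\mathbb EZ_2U=\sigma(1-1/\delta). \tag{16}$$

Dividing $U+\sigma s\,\ell'_{Y_0}(U)=Q$ by $1+\lambda\sigma s$ gives $U+\tilde r(\rho'(U)-Y_0)=\tilde Q$. So $U=U_0$ when $Y_0=0$. The map $(Z_1,Z_2,Y_0)\mapsto(-Z_1,-Z_2,1-Y_0)$ preserves the joint law and changes the signs of $Q$ and $U$. Each expectation in (16) is therefore twice its contribution from $\{Y_0=0\}$. It is computed by replacing $U$ with $U_0$ and inserting the weight $2\rho'(-\kappa Z_1)$.

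The first equation of (16) is thus (15). For the other two, let $T$ be the right side of the third equation of (3). Since $\partial U_0/\partial Q=(1-\lambda\tilde r)/(1+\tilde r\rho''(U_0))$, Gaussian integration by parts gives

$$\mathbb EZ_2U=\sigma T,\qquad\mathbb EZ_1U=\kappa\alpha T-2\kappa\,\mathbb E[\rho''(-\kappa Z_1)U_0].$$

So the third equation of (16) says $T=1-1/\delta$. Given this, the second says $\mathbb E[\rho''(-\kappa Z_1)U_0]=-\alpha/(2\delta)$.

The two systems are equivalent. Hence (3) has exactly one solution, with $\alpha_*=a_*/\kappa$, and (14) proves part 2. $\square$

## C. Validity of data splitting: proof of Corollary 4.1

Part 2 of Theorem 3.1 remains true for signal strengths $\kappa_p\to\kappa$. Indeed, Lemmas B.1 and B.2 do not use the law of $Y$ given $q$. Replacing $\kappa$ by $\kappa_p$ changes $\Psi$ by $O(|\kappa_p-\kappa|)$ uniformly on $K$, because $\rho'$ is Lipschitz.

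Work in the coordinates of Appendix A. Let $N=n/2$ and $D_1=\{1,\dots,N\}$, and let $b,b'$ be the two fits. The vector $b_{2:p}$ has a rotation-invariant law and is independent of $b'$. So the cosine of its angle with $b'_{2:p}$ has second moment $1/(p-1)$. Theorem 3.1 at the ratio $\delta/2$ now gives

$$b^\top b'\xrightarrow{\mathbb P}F_2(\kappa),\qquad\|b\|^2\xrightarrow{\mathbb P}F_1(\kappa)+F_2(\kappa).$$

Since $NS_1/\|b\|^2\sim\chi^2_{N-1}$, the statistic $S_1$ tends to $F_1(\kappa)+F_2(\kappa)$, and so does $S_2$.

For $S_3$, we first check stability, as in Appendix E.3 of Li & Liu (2026). Apply Appendix A and a union bound to each half with at most two observations removed. With probability tending to one, all these fits have norm at most a constant $M$, and all their objectives are $(n/C)$-strongly convex. The objective on $D_1$ has gradient $x_i\ell'_{Y_i}(x_i^\top b_{-i})$ at $b_{-i}$. Hence

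$$\max_i\|b-b_{-i}\|\le\frac Cn\max_i\|x_i\|\big(1+|x_i^\top b_{-i}|\big)=O_{\mathbb P}\big(\sqrt{\log n/n}\big), \tag{17}$$

where we used (5) and the independence of $x_i$ and $b_{-i}$. Likewise $\|b_{-1}-b_{-1,-2}\|\xrightarrow{\mathbb P}0$.

We finish with the second-moment argument for deleted estimates (Devroye & Wagner, 1979). Let $\Pi$ project onto the ball of radius $M$, and put

$$W_i=(x_i^\top\Pi b_{-i})(x_i^\top\Pi b')-(\Pi b_{-i})^\top\Pi b'.$$

Given all other observations, $W_i$ has mean zero. For fixed $u,u'$, we have $\operatorname{Var}\big((x_i^\top u)(x_i^\top u')\big)\le2\|u\|^2\|u'\|^2$, so $\mathbb EW_i^2\le2M^4$. Define $W_1'$ by using $b_{-1,-2}$ in place of $b_{-1}$. It does not involve observation 2, so $\mathbb EW_1'W_2=0$. By bounded convergence,

$$\mathbb E(W_1-W_1')^2\le2M^2\,\mathbb E\|\Pi b_{-1}-\Pi b_{-1,-2}\|^2\to0.$$

Thus $\mathbb EW_1W_2\to0$, and by exchangeability $N^{-1}\sum_iW_i\to0$ in $L^2$. Together with (17), this gives

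$$\frac1N\sum_{i\in D_1}(x_i^\top b_{-i})(x_i^\top b')=b^\top b'+o_{\mathbb P}(1).$$

The sum over $D_2$ is treated in the same way, so $S_3\xrightarrow{\mathbb P}F_2(\kappa)$. Both $\widehat F_j$ are therefore consistent. The last assertion follows because $F_j^{-1}$ is defined and continuous near $F_j(\kappa)$. $\square$
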